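\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\def\RR{{\bf R}}
\def\ZZ{{\bf Z}}
\def\MF{{\rm MF}}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{An exchange inequality on trees and a short proof of\\
the scaling bound for minimum cost multiflow problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hirai proved that the minimum cost free multiflow problem and its node-demand
version can be solved combinatorially in $O(n\log(nAC)\,\MF(kn,km))$ time.
Here the network has $n$ nodes, $m$ edges, $k$ terminals, largest cost $A$ and
total capacity $C$, and $\MF$ is the time for one maximum flow computation.
His proof goes through a theory of L-extendable functions.
We give a short proof whose only outside ingredients are Hoffman's circulation
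theorem and flow decomposition.
We scale the costs, and use one elementary inequality on distances in a tree to
show that $2n$ maximum flows suffice for each bit.
Strong duality, half-integrality and the Lov\'asz--Cherkassky theorem
come out of the same argument.
\end{abstract}

\section{Introduction}
A {\em free multiflow} in an undirected network is a fractional packing of paths,
each of which may join any two different terminals.
Lov\'asz~\cite{Lov76} and Cherkassky~\cite{Cher77} showed that the largest total
value is attained by a half-integral packing, and Karzanov~\cite{Kar79,Kar94}
extended this to maximum multiflows of least cost.
The first combinatorial polynomial algorithms for the latter problem are due to
Goldberg and Karzanov~\cite{GK97}.
Fukunaga~\cite{Fuk16} proved half-integrality for a more general problem, in which
every terminal has a demand.
Hirai~\cite{Hir15} then gave a combinatorial $O(n\log(nAC)\,\MF(kn,km))$ time
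algorithm for both problems. This is the theorem that we reprove
(Theorem~\ref{thm:main}).

Let us recall what the known proof involves; see also the survey~\cite{Hir17}.
The dual problem places the nodes on a subdivided star, and the algorithm
of~\cite{Hir15} solves it on finer and finer subdivisions.
On a coarse subdivision the objective is only L-extendable, so it is replaced by
an L-convex relaxation.
A persistency theorem and a proximity theorem relate consecutive optima.
A third theorem counts the steps of steepest descent, and each step is carried out
through a network representation of $k$-submodular functions.
A second network, together with a duality theorem, then recovers the multiflow.
Hirai and Ikeda~\cite{HI19,HI20} later treated node-capacitated problems by cost
scaling. They use $O(m)$ steps per bit where we need $O(n)$, and they count these
steps by the general theory of L-convex functions.

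Our proof uses one inequality and one network.
The inequality (Theorem~\ref{thm:exchange}) says that moving two dual solutions a
step toward each other does not increase the sum of their objective values.
Its main feature is that the two solutions may be evaluated with different costs.
Applied with different costs, it shows that a new bit moves the optimum by at
most~$2n$. Applied with equal costs, it shows that $h$ descent steps find the best
point within distance $h$ of the start.
The network is the double covering network, described so that terminals,
non-terminals and nodes at the center of the star obey one rule.
It supplies both the descent steps and the final multiflow.
No relaxation, persistency, $k$-submodularity or LP duality theorem is needed.

Several ingredients come from earlier work, although all are proved here.
The double covering network and the perturbation of zero costs are
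from~\cite{GK97,Kar94}. The dual on a star is that of~\cite{Hir15}.
So is the idea of reading a descent step from a minimum cut and splitting it by
parity, which is used there for a pseudo-polynomial
algorithm~\cite[Section 3.4.3]{Hir15}.
Costs are rounded up as in~\cite{HI20}. For ordinary flows, cost scaling with
$O(n)$ maximum flows per bit goes back to R\"ock~\cite{Roc80} and Bland and
Jensen~\cite{BJ92}.
With equal costs, our inequality is a tree analogue of the parallelogram
inequality on $\ZZ^n$~\cite{MMTT}, \cite[Theorem 4.6]{TT20}, and is related to
translation submodularity~\cite{Kol11,Mur03}.
The analysis of descent by growing balls also follows~\cite{MMTT,TT20}.
What we add is the inequality for two costs, its direct proof, and the resulting
short route to the theorem.

Section~\ref{sec:tree} contains the inequality, and Section~\ref{sec:multiflow}
the algorithm.

\paragraph{Notation.}
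$\ZZ_+$ is the set of nonnegative integers.
Throughout, $G=(V,E)$ is an undirected graph without loops or isolated nodes, and
$S\subseteq V$ is a set of {\em terminals}. We put $n:=|V|$, $m:=|E|$ and
$k:=|S|\ge2$, so that $k\le n\le 2m$.
For $X\subseteq V$, the edges with exactly one end in $X$ form the set $\delta X$.
For functions $b,x$ on $E$ we write $x(F):=\sum_{e\in F}x(e)$ and
$b\cdot x:=\sum_{e\in E}b(e)x(e)$.
$\MF(n',m')$ is the time to compute an integral maximum flow in a network with
$O(n')$ nodes and $O(m')$ arcs; it is $\Omega(m')$.

\section{Potentials on a tree}\label{sec:tree}
We define the dual objective in Section~\ref{subsec:prelim}, state its three
properties in Section~\ref{subsec:exchange}, and prove them in
Section~\ref{subsec:proofs}.

\subsection{Preliminaries}\label{subsec:prelim}
Let $T$ be the tree formed by one-way infinite paths $T_s$ $(s\in S)$, called
{\em legs}, which share only their initial vertex $0$.
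Let $d$ be its path metric, and call $|u|:=d(0,u)$ the {\em height} of $u$.
We will repeatedly use the fact that a walk in a tree that never immediately
retraces an edge is a path.

A {\em potential} $p$ assigns a vertex $p_i$ of $T$ to each $i\in V$.
The {\em ball} $B(p,h)$ is the finite set of potentials $q$ with
$d(p_i,q_i)\le h$ for all $i$.
A {\em link} is an element of $E\cup S$. For a cost $b:E\to\ZZ_+$, the
{\em tensions} of the links are
\[
\tau_{ij}(p):=d(p_i,p_j)-b(ij)\quad(ij\in E),\qquad
\tau_s(p):=\begin{cases}-|p_s|&\text{if }p_s\in T_s,\\
\phantom{-}|p_s|&\text{otherwise}\end{cases}\quad(s\in S).
\]
Let $z_s$ be a vertex of $T_s$ higher than all values of the finitely many
potentials under discussion. Then
\begin{equation}\label{eqn:anchor}
\tau_s(p)=d(p_s,z_s)-|z_s|.
\end{equation}
Thus the link $s$ behaves as an edge of cost $|z_s|$ from $s$ to a dummy node
fixed at $z_s$.
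Given a nondecreasing convex function $g_e:\RR\to\RR$ for each link $e$, define
\[
\omega_b(p):=\sum_{e\in E\cup S}g_e(\tau_e(p)).
\]

\subsection{Exchange inequality}\label{subsec:exchange}
Let $p,q$ be potentials, let $d_i:=d(p_i,q_i)$, and let $\theta\in\ZZ_+$.
For every $i$ with $d_i>\theta$, replace $p_i$ by its neighbor toward $q_i$, and
simultaneously $q_i$ by its neighbor toward $p_i$. We call the resulting pair
$(p',q')$ the {\em $\theta$-exchange} of $(p,q)$.

\begin{Thm}[Exchange]\label{thm:exchange}
Let $\epsilon\in\ZZ_+$, and let $b,b'$ be costs with $\|b-b'\|_\infty\le\epsilon$.
If no $d_i$ lies in the interval $(\theta,\theta+\epsilon]$, then
\[
\omega_b(p')+\omega_{b'}(q')\le\omega_b(p)+\omega_{b'}(q).
\]
\end{Thm}
The cases $\epsilon=2$ and $\epsilon=0$ give the next two theorems.
\begin{Thm}[Proximity]\label{thm:proximity}
If $p$ minimizes $\omega_b$ and $\|b-b'\|_\infty\le2$, then $B(p,2n)$ contains a
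minimizer of $\omega_{b'}$.
\end{Thm}
\begin{Thm}[Growing balls]\label{thm:balls}
Let $o$ be a potential and $h\in\ZZ_+$.
If $p$ minimizes $\omega_b$ over $B(o,h)$, then $\omega_b$ has the same minimum
over $B(p,1)$ as over $B(o,h+1)$.
\end{Thm}

\subsection{Proofs}\label{subsec:proofs}
\subsubsection{Proof of Theorem~\ref{thm:exchange}}
We prove the inequality for each link. By (\ref{eqn:anchor}) it is enough to treat
an edge $e=ij$; a dummy node $j$ has $d_j=0$ and does not move.
Let $P,P',Q,Q'$ be the distances between the positions of $i$ and $j$ under
$p,p',q,q'$. If $P'\le P$ and $Q'\le Q$, the monotonicity of $g_e$ suffices.
So by symmetry assume $P'>P$. We claim that
\begin{equation}\label{eqn:claim}
Q\ge P'+\epsilon\quad\text{and}\quad Q-Q'=P'-P.
\end{equation}

Suppose that both ends move. Then $d_i,d_j\ge\epsilon+1$, and $P'=P+2$ by parity.
Hence the walk from $q_i$ to $p_i$ to $p_j$ to $q_j$ is a path.
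This gives $Q=d_i+P+d_j\ge P'+\epsilon$ and $Q'=Q-2$.

Suppose that only one end, say $i$, moves. Then $d_i-d_j\ge\epsilon+1$ and
$P'=P+1$. Hence the walk from $q_i$ to $p_i$ to $p_j$ is a path, and
$Q\ge d_i+P-d_j\ge P'+\epsilon$.
Since $d(p_j,q_j)<d(p_j,q_i)$, the vertex $q_j$ lies in the same component of
$T-q_i$ as $p_j$. So does $q'_i$, and therefore $Q'=Q-1$.

By (\ref{eqn:claim}), the interval $[Q'-b'(e),Q-b'(e)]$ is a translate of
$[P-b(e),P'-b(e)]$ by a nonnegative amount. The convex function $g_e$ increases at
least as much over the former as over the latter, which is the required
inequality. \qed

\subsubsection{Proof of Theorem~\ref{thm:proximity}}
Let $q\notin B(p,2n)$. At most $n-1$ of the $d_i$ are at most $2n$, so one of the
$n$ intervals $(\theta,\theta+2]$, $\theta=0,2,\ldots,2n-2$, contains none of them.
Take the $\theta$-exchange. Since $\omega_b(p')\ge\omega_b(p)$,
Theorem~\ref{thm:exchange} gives $\omega_{b'}(q')\le\omega_{b'}(q)$.
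Replacing $q$ by $q'$ decreases $\sum_i d_i$, so by repeating this we reach the
finite set $B(p,2n)$ without increasing $\omega_{b'}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:balls}}
Clearly $B(p,1)\subseteq B(o,h+1)$. Let $q\in B(o,h+1)$, and take the $0$-exchange
of $(p,q)$. The path from $p_i$ to $q_i$ is covered by the paths from $o_i$ to its
two ends, so all its vertices except possibly $q_i$ are within distance $h$
of~$o_i$. Hence $q'\in B(o,h)$, and $\omega_b(q')\ge\omega_b(p)$.
Theorem~\ref{thm:exchange} with $\epsilon=0$ now gives
$\omega_b(p')\le\omega_b(q)$, where $p'\in B(p,1)$. \qed

\section{Minimum cost multiflow}\label{sec:multiflow}
We are given capacities $c:E\to\ZZ_+$, costs $a:E\to\ZZ_+$ and demands
$r:S\to\ZZ_+$. Let $A:=\max_e a(e)$ and $C:=c(E)$, each replaced by $1$ if it is
zero. An {\em $S$-path} is a path of $G$ whose ends are different terminals.
A {\em multiflow} $f$ gives nonnegative weights to $S$-paths so that the total
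weight $f(e)$ of the paths through each edge $e$ is at most $c(e)$.
Its {\em value} is the sum of all weights, its {\em cost} is
$a\cdot f=\sum_e a(e)f(e)$, and it is {\em half-integral} if all weights are in
$\ZZ/2$. Let $f(s)$ be the total weight of the paths with an end at $s$, and call
$f$ {\em feasible} if $f(s)\ge r(s)$ for all $s\in S$. The three problems are:
\begin{description}
\item[(N)] Minimize the cost over feasible multiflows.
\item[(L)] Minimize $a\cdot x$ over $x\in\RR^E$ such that $0\le x\le c$, and
$x(\delta X)\ge r(s)$ whenever $X\subseteq V$ and $X\cap S=\{s\}$.
\item[(MCMF)] Minimize the cost over multiflows of maximum value.
\end{description}
If $f$ is feasible, then $e\mapsto f(e)$ is clearly feasible for (L).
Let $\kappa_s:=\min\{c(\delta X)\mid X\cap S=\{s\}\}$; these numbers are found by
$k$ maximum flows. If $r(s)>\kappa_s$ for some $s$, then (L) and (N) are
infeasible. We therefore assume $r(s)\le\kappa_s$ for all $s$.
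Then $x=c$ is feasible for (L), and $r(s)\le C$.

\begin{Thm}[{\cite[Theorem 3.5]{Hir15}}]\label{thm:main}
Half-integral optimal solutions of {\rm (N)}, {\rm (L)} and {\rm (MCMF)} can be
found by a combinatorial algorithm in $O(n\log(nAC)\,\MF(kn,km))$ time.
\end{Thm}
Section~\ref{subsec:duality} gives a lower bound on the cost.
Section~\ref{subsec:network} shows how one maximum flow yields a descent step or
a multiflow attaining the bound.
Section~\ref{subsec:scaling} completes the proof.

\subsection{Duality}\label{subsec:duality}
Put $J_e:=[0,c(e)]$ for $e\in E$ and $J_s:=[r(s),C]$ for $s\in S$.
From now on, $\omega_b$ is defined by the nondecreasing convex functions
\[
g_e(\alpha):=\max\{y\alpha\mid y\in J_e\}\quad(e\in E\cup S).
\]
\begin{Lem}\label{lem:weak}
For every cost $b$, potential $p$ and feasible solution $x$ of {\rm (L)}, we have
$b\cdot x+\omega_b(p)\ge0$.
\end{Lem}
\begin{proof}
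Since $g_e(\alpha)\ge x(e)\alpha$ for $e\in E$, the left side is at least
\[
\sum_{ij\in E}x(ij)\,d(p_i,p_j)-\sum_{s\in S:\,p_s\in T_s}r(s)|p_s|
+\sum_{s\in S:\,p_s\notin T_s}C|p_s|.
\]
Count these distances one edge of $T$ at a time. Take an edge of the leg $T_s$,
and let $X$ be the set of nodes $i$ such that it separates $p_i$ from $0$.
This edge contributes
\[
x(\delta X)-r(s)\,|X\cap\{s\}|+C\,|X\cap(S\setminus\{s\})|.
\]
If $X\cap S=\{s\}$, this is nonnegative because $x$ is feasible.
Otherwise it is nonnegative because $r(s)\le C$.
\end{proof}

\subsection{Double covering network}\label{subsec:network}
We use Hoffman's theorem~\cite{Hof60} in the following standard form.
Let the arcs of a digraph have lower and upper bounds in $\ZZ_+$, where an upper
bound may also be $\infty$ and is at least the lower bound.
For a node set $X$, let $\gamma(X)$ be the sum of the upper bounds of the arcs
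leaving $X$ minus the sum of the lower bounds of the arcs entering $X$.
An integral circulation within the bounds exists if and only if $\gamma\ge0$.
One maximum flow computation finds a minimizer of $\gamma$, and also such a
circulation if there is one. (In the usual reduction to maximum flow, the cut
capacities are the values of $\gamma$ plus a constant.)

In this subsection we fix a potential $p$ and a cost $b$ whose values are
{\em positive and even}. Write $\tau_e:=\tau_e(p)$. For each link $e$ put
\[
I_e:=\{y\in J_e\mid y\tau_e=g_e(\tau_e)\},\qquad
g'_e(\alpha):=\max\{y\alpha\mid y\in I_e\}.
\]
Thus $I_e$ is $J_e$ if $\tau_e=0$, and is an endpoint of $J_e$ otherwise.
The function $g'_e$ is nondecreasing and subadditive, and is linear on each side
of $0$. Moreover
\begin{equation}\label{eqn:tangent}
g_e(\tau_e+\alpha)-g_e(\tau_e)\ge g'_e(\alpha),
\quad\text{with equality if }\tau_e(\tau_e+\alpha)\ge0.
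\end{equation}

An edge $ij$ with $p_i=p_j$ is {\em idle}; it has $\tau_{ij}\le-2$ and
$I_{ij}=\{0\}$. All other links are {\em active}.
An active edge $ij$ has a {\em port} at each end. Its port at $i$ is the pair
$(i,u)$, where $u$ is the neighbor of $p_i$ toward $p_j$.
A terminal $s$ has the single port $v_s:=(s,u)$, where $u$ is the neighbor of
$p_s$ toward $z_s$. Different links may share a port.

The {\em double covering network} ${\cal D}_p$ has an exit $v^+$ and an entrance
$v^-$ for each port $v$, and the following arcs:
\begin{itemize}
\item {\em edge arcs} $v^+w^-$ and $w^+v^-$ with bounds $I_e$, for each active
edge $e$ with ports $v,w$;
\item a {\em terminal arc} $v_s^+v_s^-$ with bounds $I_s$, for each $s\in S$;
\item an {\em inner arc} $v^-w^+$ with bounds $[0,\infty)$, for each ordered pair
of different ports $v,w$ at the same node.
\end{itemize}
A node $i$ has at most $\min\{k,\deg i+1\}$ ports, and hence at most
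$k(\deg i+1)$ inner arcs. So ${\cal D}_p$ has $O(kn)$ nodes and $O(km)$ arcs.

A {\em move} from $p$ is a potential $q\in B(p,1)$. For a port $v=(i,u)$, let
$\xi_q(v)$ be $0$ if $q_i=p_i$, $-1$ if $q_i=u$, and $+1$ otherwise.
For an active link $e$, let $\xi_q(e)$ be the sum of $\xi_q$ over its ports. Then
\begin{equation}\label{eqn:change}
\tau_e(q)\ge\tau_e+\xi_q(e),
\end{equation}
with equality unless $e$ is an edge whose ends swap positions. Define
\[
\Delta(q):=\sum_{e\text{ active}}g'_e(\xi_q(e)).
\]
For an integer $h$, let $q^{[h]}$ be the move that agrees with $q$ on the nodes
$i$ with $|p_i|\equiv h\pmod 2$, and with $p$ on the others.

\begin{Lem}\label{lem:parity}
For every move $q$,
\[
\omega_b(q)-\omega_b(p)\ \ge\ \Delta(q)\ =\
\bigl(\omega_b(q^{[0]})-\omega_b(p)\bigr)+\bigl(\omega_b(q^{[1]})-\omega_b(p)\bigr).
\]
\end{Lem}
\begin{proof}
An idle edge has nonpositive tension after any move, so it contributes nothing.
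The inequality now follows from (\ref{eqn:change}), the monotonicity of $g_e$, and
(\ref{eqn:tangent}).

For $q^{[0]}$ and $q^{[1]}$ this inequality is tight. Indeed, no swap occurs.
Also no tension jumps over zero: it changes by at most $1$, unless both ends move,
in which case it is even and changes by at most $2$.
It remains to see that $\Delta(q)=\Delta(q^{[0]})+\Delta(q^{[1]})$.
A link affected by both $q^{[0]}$ and $q^{[1]}$ is an edge whose ends have heights
of different parity. Its tension is odd, hence nonzero, so $g'_e$ is linear.
\end{proof}

\begin{Lem}\label{lem:cut}
In ${\cal D}_p$ we have $\min_X\gamma(X)=\min_q\Delta(q)$, and a move minimizing
$\Delta$ can be found in $O(\MF(kn,km))$ time.
\end{Lem}
\begin{proof}
Let $\gamma(X)$ be finite, that is, let no inner arc leave $X$.
Let $\chi$ be the indicator of $X$, and put $\eta(v):=\chi(v^+)-\chi(v^-)$.
Inner arcs contribute $0$ to $\gamma(X)$, and the arc of a terminal $s$
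contributes $g'_s(\eta(v_s))$. The two arcs of an edge $e$ with ports $v,w$
contribute
\begin{equation}\label{eqn:twoarcs}
g'_e\bigl(\chi(v^+)-\chi(w^-)\bigr)+g'_e\bigl(\chi(w^+)-\chi(v^-)\bigr)
\ \ge\ g'_e\bigl(\eta(v)+\eta(w)\bigr).
\end{equation}
If $\eta(v)=-1$, then every other port $w$ at the same node has $\eta(w)=1$, since
neither $v^-w^+$ nor $w^-v^+$ leaves $X$.
So we may define $q_i:=u$ if $i$ has a port $(i,u)$ with $\eta=-1$, and $q_i:=p_i$
otherwise. Then $\xi_q\le\eta$, and hence $\Delta(q)\le\gamma(X)$.

Conversely, given a move $q$, let
$X:=\{v^+\mid\xi_q(v)=1\}\cup\{v^-\mid\xi_q(v)=-1\}$.
No inner arc leaves $X$, and $\eta=\xi_q$.
The two arguments on the left of (\ref{eqn:twoarcs}) could be $1$ and $-1$ only if
$X$ contained both copies of a port, which it does not.
So (\ref{eqn:twoarcs}) is tight, and $\gamma(X)=\Delta(q)$.
Thus the minima agree, and the first construction turns a minimizer of $\gamma$
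into a minimizer of $\Delta$.
\end{proof}

\begin{Prop}\label{prop:flow}
If $p$ minimizes $\omega_b$, then there is a half-integral feasible multiflow $f$
with $b\cdot f+\omega_b(p)=0$. It can be found in $O(\MF(kn,km)+nkm)$ time.
\end{Prop}
\begin{proof}
The equality in Lemma~\ref{lem:parity} gives $\Delta\ge0$. Hence $\gamma\ge0$ by
Lemma~\ref{lem:cut}, and ${\cal D}_p$ has an integral circulation $\phi$.

Delete the terminal arcs. A directed walk in the remaining network alternates
between edge arcs and inner arcs, and so traces a walk $i_0,i_1,\ldots$ in $G$.
The walk in $T$ from $p_{i_0}$ to $p_{i_1}$ to $p_{i_2}$, and so on, never turns
back. This is because consecutive positions differ, and each node is left through
a port other than the one by which it was entered. So the walk in $T$ is a path.
Consequently the remaining network is acyclic, and its paths have $O(n)$ arcs.
Decompose $\phi$ on it, in $O(nkm)$ time, into paths with integer weights, so that
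for each $s$ the weight $\phi(v_s^+v_s^-)$ starts at $v_s^-$ and the same weight
ends at $v_s^+$.

A path from $v_s^-$ to $v_t^+$ begins and ends with an inner arc. Hence its walk
in $T$ extends, still without turning back, to a path from $z_s$ to $z_t$.
Therefore $s\ne t$, the walk in $G$ is an $S$-path $P$, and the extended path has
length $|z_s|+|z_t|$. By (\ref{eqn:anchor}), the last statement reads
\begin{equation}\label{eqn:path}
\tau_s+\tau_t+\sum_{e\in P}(\tau_e+b(e))=0.
\end{equation}
Give $P$ half the weight of its directed path, and call the result $f$.
Then $f(s)=\phi(v_s^+v_s^-)$. For an active edge, $f(e)$ is the mean of $\phi$ on
its two arcs, and for an idle edge $f(e)=0$. So $f(e)\in I_e$ for every link $e$.
Hence $f$ is a feasible multiflow, and $\omega_b(p)=\sum_{e\in E\cup S}f(e)\tau_e$.
Summing (\ref{eqn:path}) with the weights of $f$ gives $\omega_b(p)+b\cdot f=0$.
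\end{proof}

\subsection{Cost scaling algorithm}\label{subsec:scaling}
Let $K$ be a positive integer; the theorem will use $K=2C+1$. Put
$a'(e):=Ka(e)+1$ and $L:=\lceil\log_2(KA+1)\rceil$. Define
\[
b_\sigma(e):=2\lceil a'(e)/2^\sigma\rceil\quad(0\le\sigma\le L),
\qquad b_{L+1}(e):=0.
\]
For $\sigma\le L$ the cost $b_\sigma$ is positive and even, and
$\|b_\sigma-2b_{\sigma+1}\|_\infty\le2$.
Let $2p$ be the potential obtained from $p$ by doubling all heights within the
legs. Then $\omega_{2b}(2p)=2\omega_b(p)$.

\begin{description}
\item[Cost scaling algorithm:]
\item[Step 0:] Set $\sigma:=L$, and $p_i:=0$ for all $i$.
\item[Step 1:] Set $b:=b_\sigma$ and $p^0:=2p$.
For $h=0,1,\ldots,2n-1$, find a move $q$ from $p^h$ minimizing $\Delta$, and set
$p^{h+1}:=q^{[h]}$. Then set $p:=p^{2n}$.
\item[Step 2:] If $\sigma>0$, decrease $\sigma$ by one and return to Step 1.
\item[Step 3:] Output the multiflow $f$ of Proposition~\ref{prop:flow} for $p$
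and $b_0$.
\end{description}

\begin{Lem}\label{lem:descent}
In Step 1, each $p^h$ minimizes $\omega_b$ over $B(p^0,h)$.
\end{Lem}
\begin{proof}
This is trivial for $h=0$. Assume it for $h$, and let $q$ be the move chosen
at $p^h$. All heights in $p^0$ are even, so a node with
$|p^h_i|\not\equiv h\pmod2$ has $d(p^0_i,p^h_i)\le h-1$.
Hence $q^{[h+1]}\in B(p^0,h)$, and $\omega_b(q^{[h+1]})\ge\omega_b(p^h)$.
By Lemma~\ref{lem:parity}, every move $\tilde q$ from $p^h$ satisfies
\[
\omega_b(\tilde q)\ge\omega_b(p^h)+\Delta(\tilde q)
\ge\omega_b(p^h)+\Delta(q)\ge\omega_b(q^{[h]}).
\]
So $p^{h+1}$ minimizes $\omega_b$ over $B(p^h,1)$, and by Theorem~\ref{thm:balls}
also over $B(p^0,h+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Say that $p$ is {\em certified} for $b$ if $b\cdot x+\omega_b(p)=0$ for some
feasible solution $x$ of (L). The zero potential is certified for $b_{L+1}=0$, by
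$x=c$. Suppose that $p$ is certified for $b_{\sigma+1}$ when Step 1 begins.
Then $p^0$ is certified for $2b_{\sigma+1}$, and so minimizes
$\omega_{2b_{\sigma+1}}$ by Lemma~\ref{lem:weak}.
By Theorem~\ref{thm:proximity} and Lemma~\ref{lem:descent}, $p^{2n}$ minimizes
$\omega_{b_\sigma}$. By Proposition~\ref{prop:flow} it is certified for
$b_\sigma$. By induction, Step 3 returns a half-integral feasible multiflow $f$
with $b_0\cdot f=-\omega_{b_0}(p)$.

Since $b_0=2a'$, Lemma~\ref{lem:weak} gives $a'\cdot f\le a'\cdot x\le Ka\cdot x+C$
for every feasible $x$. Writing $\nu$ for the optimal value of (L), we obtain
\[
\nu\le a\cdot f\le\nu+C/K.
\]
Such an $f$ exists for every $K$, and always $a\cdot f\in\ZZ/2$. Hence
$\nu\in\ZZ/2$. For $K=2C+1$ we have $C/K<1/2$, and so $a\cdot f=\nu$.
Thus $e\mapsto f(e)$ solves (L), and $f$ solves (N).

For (MCMF), take $r(s):=\kappa_s$. Every multiflow $f$ has $f(s)\le\kappa_s$ and
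value $\frac12\sum_s f(s)$, and we have just shown that a feasible one exists.
(This is the Lov\'asz--Cherkassky theorem.)
So the maximum multiflows are exactly the feasible ones, and (MCMF) is a case
of~(N).

Finally, store each vertex of $T$ as a leg and a height. Heights stay below
$2^{L+2}n$, and ${\cal D}_p$ is built in $O(km)$ time.
The algorithm computes $2n(L+1)+1$ maximum flows and one path decomposition, where
$L=O(\log(nAC))$. This gives the stated running time.
\end{proof}

\subsection{Additional remarks}
The proof is now complete. Two optional changes improve the running time to
$O(n\log(nA)\,\MF(m,m))$, which involves neither $k$ nor $C$.

\subsubsection{A smaller network}
At a node with ports $v_1,\ldots,v_l$, replace the inner arcs by two new directed
paths $y_1y_2\cdots y_l$ and $y'_ly'_{l-1}\cdots y'_1$, together with the arcs
$v_j^-y_{j+1}$, $v_j^-y'_{j-1}$, $y_jv_j^+$ and $y'_jv_j^+$ whenever both ends
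exist. All new arcs have bounds $[0,\infty)$.
Through them, $v_j^-$ reaches $v_{j'}^+$ exactly when $j\ne j'$.
Hence the sets with finite $\gamma$ restrict precisely to such sets of
${\cal D}_p$, with the same values, and paths between old nodes correspond to
paths of ${\cal D}_p$.
The paths in Proposition~\ref{prop:flow} still have $O(n)$ arcs, since each meets
at most one node placed at $0$, and all other nodes have at most two ports.
There are at most $2m+k$ ports, so the new network has $O(m)$ nodes and arcs.

\subsubsection{A smaller perturbation}
The output is already optimal for $K=4n+1$. To see this, let $p$ be the final
potential, and for $\theta\in\{0,1,\ldots,2K-1\}$ consider
\[
\rho(\alpha):=\left\lfloor\frac{\theta+\alpha}{2K}\right\rfloor
-\left\lfloor\frac{\theta-\alpha}{2K}\right\rfloor\quad(\alpha\in\ZZ).
\]
This function is odd and nondecreasing, and $\rho(\alpha+2K)=\rho(\alpha)+2$.
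For a fixed $\alpha$, at most four values of $\theta$ give
$\rho(\alpha+2)\ne\rho(\alpha)$. As $2K>8n$, we can choose $\theta$ so that
$\rho(\alpha+2)=\rho(\alpha)$ for all $\alpha=\pm|p_i|$.
Let $q_i$ be the vertex of height $\rho(|p_i|)$ on the leg of $p_i$.

For an edge $e=ij$, identify the union of two legs containing $p_i$ and $p_j$ with
$\ZZ$, and let $\alpha\le\beta$ be the two positions. The tension of $e$ is
$\beta-(\alpha+b_0(e))$ for $(p,b_0)$, and is $\rho(\beta)-\rho(\alpha+b_0(e))$
for $(q,2a)$. So the new tension is zero or has the sign of the old one.
The same is clear for terminals. Hence every $I_e$ can only grow.
Also (\ref{eqn:path}) holds for $(q,2a)$, because $\rho$ weakly preserves the
order of points along $T_s\cup T_t$.
As in Proposition~\ref{prop:flow} we get $2a\cdot f+\omega_{2a}(q)=0$, and $f$ is
optimal by Lemma~\ref{lem:weak}.

\end{document}
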